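# The price of never re-planning priorities in multirobot coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots on fixed paths can absorb unexpected stops by keeping their priority graph, that is, by staying in one homotopy class. We determine how much time this costs for $n$ equal round robots with bounded speed and no inertia, each of which may be stopped for a bounded total time. We compare the worst-case makespan of the best fixed priority graph with that of free re-planning, and obtain three results. First, when every pair of robots has a convex collision set, the largest ratio is $\sqrt n$ up to logarithmic factors. The lower bound uses paths in space, on which acyclic priorities lose a factor of almost $n$. Second, for straight paths in the plane, of polynomial length and with room to wait between crossings, the largest ratio is $n^{1/3\pm o(1)}$. Finally, on the instances of the first lower bound, the loss persists under independent random stops unless priorities are revised about $\sqrt n$ times, and about that many revisions suffice.

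## 1. Introduction

A fleet of robots must travel along given paths without colliding. In the coordination space [2], the solutions fall into homotopy classes [3]. Gregoire, Bonnabel and de La Fortelle [1] showed that these classes are encoded by priority graphs. For acyclic graphs they also showed that robots may brake without notice and still all arrive safely, with no change of priorities. They left open the choice of the class and its effect on time efficiency. Fixed passing orders have since become a standard way to execute plans under delays [4, 5]. Čáp, Gregoire and Frazzoli [4] observed that for a bad plan this is no better than halting the whole fleet. Later work switches orders online [6, 7, 8], optimizes them in advance [9], or learns when to re-plan [10], and measures the gain experimentally. To our knowledge, the loss of the *best* fixed priority graph has not been quantified.

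This paper studies that loss, which we call the price of commitment. Robots are equal balls with bounded speed and no inertia, and collision sets are convex, as in [1]. Moving the robots one at a time shows that the price is at most $n$.

We prove that the price is always $O(\sqrt n\log^2 n)$, even when robots follow each other or meet head-on (Theorem 1). For paths in space this is tight up to logarithms, and cycles in the priority graph are needed to achieve it (Theorem 2). For straight paths in the plane, with separated crossings and polynomial length, the exponent is exactly $1/3$ (Theorem 3). On both lower bound instances, independent random stops already cause a polynomial loss, unless priorities are revised polynomially often (Theorem 4). The proofs borrow random initial delays from Leighton, Maggs and Rao [11] and random visiting orders from Rothvoss [12]. They adapt a ball-growing argument of Bucić et al. [13] for edge-ordered graphs, and the broad–narrow distinction of Bourgain and Guth [14].

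Section 2 defines the price. Sections 3 and 4 prove the square-root and cube-root laws. Section 5 treats random stops and revisions, and Section 6 concludes.

## 2. A measure of robustness: the price of commitment

### 2.1. Coordination space and priorities

There are $n\ge2$ open balls of diameter $1$ in $\mathbb R^2$ or $\mathbb R^3$. The centre of robot $i$ follows a path $\gamma_i$, parametrized by arc length $x_i\in[0,L_i]$, at a speed between $0$ and $1$. Put $D=\max L_i$ and assume $D\ge1$. As in [1], positions $0$ and $L_i$ are safe, so the collision sets are
$$\kappa_{ij}=\{(\xi,\eta)\in(0,L_i)\times(0,L_j):|\gamma_i(\xi)-\gamma_j(\eta)|<1\}.$$
**Every $\kappa_{ij}$ is assumed convex.** A nonempty projection $J_{ij}$ of $\kappa_{ij}$ on path $i$ is a *zone*. Let $C-1$ be the largest number of zones containing one position of one path.

A *motion* takes every robot from $0$ to $L_i$ without collision, and its duration is its *makespan*. In a motion, the same robot comes first at all points of $\kappa_{ij}$. We write $i\succ j$ if it is $i$. These arcs form the *priority graph*, which determines the homotopy class [1, Theorems 1 and 2]. A motion has graph $G$ exactly when it stays in the closed set $\chi_G$ defined by
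$$x_j\ge\eta\ \Rightarrow\ x_i>\xi\qquad\text{for all } i\succ j \text{ and } (\xi,\eta)\in\kappa_{ij}.\tag{1}$$
Below, $G$ always denotes the graph of some motion. It may have cycles.

**Definition 1 (Separated instance).** An instance is *separated* if, on every path $i$, the zones have disjoint closures contained in $(0,L_i)$.

### 2.2. The price: definition and properties

A *disturbance* $d$ gives each robot finitely many stops. A stop is a position together with a time for which the robot must remain there. The disturbance has *budget* $\delta$ if these times total at most $\delta$ for each robot. Let $T(G,d)$ be the infimum of the makespans of motions that have graph $G$ and obey $d$.

**Definition 2 (Price of commitment).** With $d$ ranging over disturbances of budget $\delta$, put
$$T_{\rm fix}(\delta)=\min_G\sup_d T(G,d),\qquad T_{\rm free}(\delta)=\sup_d\min_G T(G,d).$$
The *price* of the instance is $\sup_\delta T_{\rm fix}(\delta)/T_{\rm free}(\delta)$.

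**Property 1 (Unavoidable delays).** $T_{\rm free}(\delta)\ge D+\delta$ and $T_{\rm free}(\delta)=\Omega(C\delta)$.

*Proof.* The first bound is clear. For the second, $C$ paths have interior points in one ball of radius $1$, so $\Omega(C)$ have interior points in one set of diameter less than $1$. Stop these robots there for time $\delta$. No two of the stops can overlap. ∎

Although $T_{\rm free}$ allows foresight, our lower bounds hold against a rule that needs none.

**Property 2 (First come, first served).** In a separated instance, granting each crossing to the first robot to reach it gives makespan at most $(D+\delta)(1+2\ln n)$.

*Proof.* A robot holds a crossing until it leaves the zone, and waits for no other crossing meanwhile. It blocks at most one robot. Hence at least half of the unfinished robots are moving or serving a stop. The total remaining travel and stop time $W$ therefore decreases at rate at least $\max\{1,W/(2(D+\delta))\}$. Initially $W\le n(D+\delta)$. ∎

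### 2.3. Rounds and delay chains

A *plan with $k$ rounds* is a sequence of configurations $0=x^0\le\dots\le x^k=(L_i)$ such that every box $[x^{t-1},x^t]$ is collision-free.

**Property 3 (Rounds).** If no robot moves more than $\ell$ in a round, then $T_{\rm fix}(\delta)\le k(\ell+\delta)$.

*Proof.* Start each round when the previous one is complete. For $(\xi,\eta)\in\kappa_{ij}$, the rounds in which $i$ may be at $\xi$ and those in which $j$ may be at $\eta$ form disjoint intervals. So the priority graph does not depend on the disturbance. ∎

For lower bounds, we place $q$ *checkpoints* inside each path, outside the closures of the zones. We identify each checkpoint with the *section* of path that it begins. Let $V$ be the set of sections, and $v^+$ the section after $v$. Section $v$ *has priority over* $w$ if they contain the two zones of a crossing at which the robot of $v$ goes first. Let $\sqsubset$ be the transitive relation generated by
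$$v\sqsubset v^+,\qquad v\sqsubset w^+\ \text{ whenever $v$ has priority over $w$.}$$
If $v\sqsubset w$, we call $v$ a *predecessor* of $w$.

**Property 4 (Chains).** In $\chi_G$, if $v\sqsubset w$ and checkpoint $w$ has been reached, then checkpoint $v$ has been left. Hence, if some $\sqsubset$-chain involves $k$ distinct robots, then $T(G,d)\ge k\delta$ for some $d$ of budget $\delta$.

*Proof.* Apply (1) to each generating relation. Then stop each of the $k$ robots at one of its checkpoints on the chain. ∎

## 3. A square-root law for convex collision sets

### 3.1. A robust priority graph

**Theorem 1 (Upper bound).** Every instance with convex collision sets has price $O(\sqrt n\log^2 n)$.

*Proof.* Put $q=\lceil\sqrt{n/C}\rceil$. We build a plan with $O(Cq\log^2n)$ rounds and moves of length at most $D/q$.

On each path, place waypoints at the multiples of $D/q$ and at every $\lceil n/q\rceil$-th zone midpoint. This gives at most $2q$ steps, each with at most $n/q$ midpoints in its interior. Let $p_{ij}$ count the waypoints in $J_{ij}$, so that $\sum_jp_{ij}\le2qC$. Call a pair *long* if $p_{ij}+p_{ji}>0$, and *short* otherwise.

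Suppose $m$ robots remain to be scheduled. Give them independent uniform delays $\tau_i\in\{1,\dots,k\}$, where $k=32Cq$. Robot $i$ makes its $a$-th step at stage $\tau_i+a$. Two robots *meet* if, at some stage, the product of their closed steps intersects $\kappa_{ij}$. This has probability at most $(p_{ij}+p_{ji}+1)/k$.

The expected number of long pairs that meet is at most $4mqC/k=m/8$. Given $\tau_i$, the number of short partners that $i$ meets in one step is a sum of independent indicators, with mean at most $n/(qk)\le1/32$. It reaches $s=\lceil\log_2n\rceil$ with probability at most $n^{-5}$. So for some choice of delays, at most $m/2$ long pairs meet and all these numbers are below $s$.

Postpone one robot of each long pair that meets. At each stage, colour the other robots with $s$ colours so that robots that meet get different colours, and move one colour per round. If two robots meet, their zones contain no waypoint, and one of them is always at an end of its step. All boxes are thus collision-free. At least half of the robots are served, and $O(\log n)$ repetitions complete the plan.

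Property 3 gives $T_{\rm fix}(\delta)=O((CD+\sqrt{Cn}\,\delta)\log^2n)$. With Property 1, this proves the theorem when $C\le\sqrt n$.

If $C>\sqrt n$, take the best graph for the undisturbed problem and let everyone pause during each stop. Then $T_{\rm fix}(\delta)\le T_{\rm free}(0)+n\delta=O(\sqrt n)\,T_{\rm free}(\delta)$. ∎

### 3.2. A matching instance, and the need for cycles

**Theorem 2 (Lower bound).** For all large $n$, some separated instance in $\mathbb R^3$ has price $\Omega(\sqrt n/\log^4n)$. If the minimum defining $T_{\rm fix}$ is restricted to acyclic graphs, its price is $\Omega(n/\log^2n)$.

*Proof.* Let $q=\lfloor\sqrt n\rfloor$. Every two robots cross once, in independent uniformly random sections of their paths. To realize this, give each crossing its own site, where two straight pieces meet at a right angle. Join the pieces by curves that keep away from the other paths, as on a road map with overpasses. Every $\kappa_{ij}$ is then a disc.

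The crossings define a graph on $V$. Put $\nu=\lceil6\ln n\rceil$ and $b_0=16\nu n$. Write $i\to j$ if the crossing of $i$ and $j$ lies after checkpoint $\lfloor q/2\rfloor+1$ of $i$ and before that of $j$. With probability $1-o(1)$:

- (a) every set of $s\le n$ sections spans at most $\nu s$ edges;
- (b) every set of $s\ge b_0$ sections spans at least $2\nu s$ edges;
- (c) every sequence of $r=\lceil10\ln n\rceil+1$ distinct robots has some $i$ before some $j$ with $i\to j$.

Indeed, the edge count is a sum of independent indicators. Its mean is at most $s$ in (a), and at least $(s^2-sq)/(2q^2)\ge4\nu s$ in (b). Chernoff's bounds give failure probability at most $e^{-\nu s/2}\le n^{-3s}$, and there are at most $n^{2s}$ sets. Property (c) fails with probability at most $n^r(4/5)^{r(r-1)/2}$. Fix an instance satisfying all three.

**Lemma 1 (Many predecessors).** There is $b=O(n\log^3n)$, $b\ge n$, such that the following holds for every $G$. If $W\subset V$ is consecutive on each path and $|W|>b$, then some element of $W$ has at least $n$ predecessors in $W$.

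To prove this, put $W_0=W$. Let $X_t$ consist of the sections of $W_t$ over which fewer than $2\nu$ sections of $W_t$ have priority. By (b), $|X_t|<b_0$. Put
$$W_{t+1}=\{w^+\in W_t: w\in W_t\setminus X_t\}.$$
This deletes the first element of each maximal block of consecutive sections, and fewer than $b_0$ other elements. So $W_t$ has at most $(t+1)b_0$ blocks, and $|W_t\setminus W_{t+1}|\le(t+2)b_0$. With $s=\lfloor\log_2n\rfloor+1$ and $b=(s+1)^2b_0$, there is some $f\in W_s$.

Let $A_t=\{v\in W_t:v\sqsubseteq f\}$. If $w^+\in A_{t+1}$, then $A_t$ contains $w$ and $2\nu$ sections with priority over $w$. So $A_t$ spans at least $2\nu|A_{t+1}|$ edges. If $|A_0|\le n$, then (a) gives $|A_t|\ge2|A_{t+1}|$ for all $t$, and $|A_0|\ge2^s>n$. This contradiction proves the lemma.

Now fix $G$. Put $U_0=V$, and let $U_{t+1}$ consist of the elements of $U_t$ with at least $n$ predecessors in $U_t$. Each $U_t$ is a final segment of each path, so Lemma 1 gives $|U_t\setminus U_{t+1}|\le b$. Hence $U_k\ne\emptyset$ for $k=\lfloor(nq-1)/b\rfloor<q$. Build a chain backwards through $U_k,\dots,U_0$. At each step the candidates belong to at least $n/q\ge q$ robots, so a new robot can be chosen. Properties 2 and 4, with $\delta=D$, give the first assertion.

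If $G$ is acyclic, it is a total order. Label each robot by the length of the longest sequence $i_1\to i_2\to\cdots$ of decreasing priority that ends at it. By (c), fewer than $r$ robots share a label, so some such sequence has at least $n/r$ robots. Their checkpoints number $\lfloor q/2\rfloor+1$ form a chain, which gives the second assertion. ∎

## 4. A cube-root law for straight paths in the plane

Discs on straight paths are the setting of the simulations in [1]. With separated crossings, planar geometry lowers the exponent.

**Theorem 3 (Cube-root law).** Consider separated instances of straight paths in the plane.

1. For every $\varepsilon>0$, each has price $O_\varepsilon\big(n^{1/3}(nD)^\varepsilon\big)$.
2. For every large cube $n$, one with $D=n^{O(1)}$ has price at least $n^{1/3}(\log n)^{-O(\log\log n)}$.

### 4.1. Proof of the lower bound

We perturb the grid of lines of Elekes [15]. Let $n=q^3$ and $\varepsilon_0=1/(8q^3)$. For integers $1\le a\le q$ and $1\le b\le q^2$, robot $(a,b)$ follows
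$$y=ax+b+\varepsilon_0a^2,\qquad 0\le x\le q+1,$$
with checkpoints at $x=t-\frac12$ for $t=1,\dots,q$. Two lines with $a\ne a'$ cross at
$$x=\frac{b'-b}{a-a'}-\varepsilon_0(a+a').$$
Distinct fractions with denominators below $q$ differ by more than $q^{-2}$. So on each line the crossings, checkpoints and ends are at least $\varepsilon_0$ apart. Angles are $\Omega(q^{-2})$, and scaling by $q^{O(1)}$ makes the instance separated.

The *junction* of the $t$-th section of $(a,b)$ is the point $(t,at+b)$. Any two sections with the same junction cross, so a given graph $G$ induces a tournament on them. Two robots share at most one junction.

The *density* of a nonempty set $S\subset V$ is $|S|$ divided by the total number of its robots and junctions. There are at most $2n$ junctions, so $V$ has density at least $q/3$. The Szemerédi–Trotter theorem [16] bounds the incidences between $P$ points and $L$ lines by $O((PL)^{2/3}+P+L)$. It follows that
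$$\text{a set of density at least $v$ has $\Omega(v^4)$ sections.}\tag{2}$$

Put $s=\lceil\log_2|V|\rceil+1$ and $\omega=19s$. The next lemma adapts [13, Lemma 4.2].

**Lemma 2 (Dense past).** If $S$ has density at least $\omega v$, with $v\ge1$, then some $f\in S$ has a set of predecessors in $S$ of density at least $v$.

*Proof.* Let $g=\lceil8v\rceil$ and $S_0=S$. Keep a section of $S_t$ in $S_{t+1}$ if $S_t$ contains both $g$ earlier sections of its robot and $g$ sections with priority over it at its junction. A step deletes at most $g$ sections per robot and, by the tournament property, at most $2g$ per junction. As $2gs<\omega v$, there is some $f\in S_s$.

Let $A_t=\{e\in S_t:e\sqsubseteq f\}$. Since $2^s>|V|$, some $t<s$ has $|A_t|\le2|A_{t+1}|$. Each robot of $A_{t+1}$ has at least $g$ sections in $A_t$. Delete the last section of each robot from $A_{t+1}$, and call the result $A$. Then $|A|\ge|A_t|/4$. Every $w\in A$ satisfies $w^+\sqsubseteq f$, so its junction also has at least $g$ sections in $A_t$. Thus $A$ has at most $2|A_t|/g$ robots and junctions, and its density is at least $g/8$. ∎

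Let $\varphi(v)$ be the largest integer such that every set of density at least $v$ contains a chain with that many distinct robots. Take $w=c_1\sqrt v$, where $c_1$ is a large constant, and suppose $v\ge(2c_1\omega)^2$. We claim that
$$\frac{\varphi(v)}v\ge\min\Big\{1,\ \frac1{4\omega}\cdot\frac{\varphi(w)}w\Big\}.\tag{3}$$

Let $S$ have density at least $v$. Let $N(e)$ be the largest number of robots on a chain in $S$ starting at $e$, and put $k=\max N$. We may assume $k\le v$. Put $r=\lfloor v/(2\omega w)\rfloor\ge1$, divide $(0,k]$ into $r$ equal intervals, and classify the sections by the interval containing $N(e)$. The largest class has density at least $2\omega w$. Within it, Lemma 2 gives an element $f$ and a set $A$ of its predecessors, of density at least $2w$.

Delete from $A$ the robots of an optimal chain starting at $f$. There are at most $k$ of them, and any two share at most one junction. So at most $|A|/(2w)+k^2/2$ sections are lost. By (2), this is at most $|A|/2$ when $c_1$ is large.

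What remains has density at least $w$. It contains a chain with $\varphi(w)$ new robots, starting at some $e$, so $N(e)\ge N(f)+\varphi(w)$. Since $e$ and $f$ are in the same class, $k\ge r\varphi(w)$. This proves (3).

After $O(\log\log n)$ applications of (3), the density falls below $(2c_1\omega)^2$, where we use $\varphi\ge1$. Hence $\varphi(q/3)\ge q(\log n)^{-O(\log\log n)}$ for every $G$. Properties 2 and 4, with $\delta=D$, finish the proof. ∎

### 4.2. Tools for the upper bound

A *$k$-labeling* of a set of lines over an interval gives each line a non-decreasing function from that interval to $\{1,\dots,k\}$. Two lines must have different values where they cross. We first reduce the theorem to finding such labelings.

In a separated instance, two straight paths with $\kappa_{ij}\ne\emptyset$ cross. Otherwise their distance would be attained at an endpoint, which would lie in the closure of a zone. A crossing at angle $\theta$ has zones of length $2/\sin\theta$. So angles are $\Omega(1/D)$, and the crossings of a path are at least $2$ apart.

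Sort the robots by quadrant of direction, and by the colour of their starting cell in a periodically coloured grid of side $D$. This gives $O(1)$ classes, to be run in turn, in which different cells do not interact. After rotating and rescaling, the paths of one cell run rightwards within $0\le x\le1$, on lines with bounded coefficients.

Perturb the coefficients independently and uniformly by at most $(nD)^{-c}$, for a large constant $c$. This preserves the order of the crossings on each path. By a union bound, we may assume the following for some $\Lambda=(nD)^{O(1)}$ with $\Lambda\ge n$: any two slopes differ by at least $1/\Lambda$, and so do the abscissas of any two crossings of the full lines.

A $k$-labeling gives a plan with $k$ rounds: in round $t$, each robot passes its zones with label $t$. Let $\beta(N)$ be the number of labels needed for any $N$ or fewer of our lines over $[0,1]$. By Properties 1 and 3, it suffices to prove $\beta(n)\le n^{1/3}\Lambda^{\varepsilon}$ for each $\varepsilon>0$ and all large $\Lambda$.

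Fix an integer $j\ge4$, and put
$$K=\lceil\Lambda^{1/j^2}\rceil,\qquad \rho=K^j.$$
We write $X\lesssim Y$ for $X\le K^{O(1)}Y$, with an exponent independent of $j$. For large $\Lambda$ this absorbs factors $(\log\Lambda)^{O(j^2)}$.

**Lemma 3 (Few crossings).** Let $h\ge1$. Lines that each have at most $h$ crossings over an interval need $O(\beta(h))$ labels there.

*Proof.* Order the lines by height at the left end. A line lying between two crossing lines crosses one of them. Cut the order into blocks of $\lfloor 2h\rfloor$ lines, so that crossing lines lie in equal or adjacent blocks. Use one set of labels for the even blocks and another for the odd ones. Finally, $\beta(2h)\le3\beta(h)$. ∎

A *ribbon* is a set $\{(x,y):x\in J,\ |y-c(x)|\le r\}$, where the line $c$ is its *axis*. The next lemma merges many partial labelings. Up to an additive term, its cost depends only on how many of them overlap at one point at one time.

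**Lemma 4 (Merging).** Cut the lines into pieces, and group the pieces into *runs*. Suppose each run has a window of consecutive integers in $[1,k]$, a labeling of its pieces with values in that window, and a region containing its pieces. Assume that:

- along each line, the windows of successive pieces are disjoint and increasing;
- the regions are unions of ribbons, $M$ in total;
- for each point $z$ and integer $t$, at most $d$ runs have $z$ in their region and $t$ in their window.

Then $O(d(k+M^3))$ labels suffice for the lines.

*Proof.* Draw the lines bounding the ribbons, and the verticals through their intersections and through the ends of the ribbons. This gives $O(M^2)$ slabs of $O(M)$ cells each, counting boundaries as degenerate slabs and cells. Inside a slab the bounding lines do not cross. So each of our lines moves through the cells either upwards or downwards. We count a line that stays in one cell as moving upwards.

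Number the cells slab by slab from the left in two ways, bottom-up and top-down. At a point of a line, let $o$ be the number of its cell in the numbering that matches its direction. Let $f$ be the label given by its run. Let $r\le d$ be the rank of that run among those whose region contains the cell and whose window contains $f$. The new label is $(f+o,\text{direction},r)$, ordered lexicographically.

Whenever this triple changes along a line, its first entry increases. If two lines had equal triples at their crossing, they would have the same $o$, then the same $f$, then the same run. The labeling of that run excludes this. ∎

Divide an interval into $K$ equal *slots*. A *pivot* is the union of a slot and its neighbours. Once a pivot is chosen in the interval of a ribbon, *trimming* removes the part of the ribbon above it.

**Lemma 5 (Pivots).** Consider finitely many coloured ribbons over intervals of length at least $\lambda$. Suppose that the ribbons containing any two given points, with abscissas at least $\lambda/K$ apart, have at most $\mu$ colours. For each integer $t\ge1$, pivots can be chosen with the following property. If a point $z$ lies in trimmed ribbons of $2t$ colours, then at least $t^2/\mu$ ribbons meet a ribbon through $z$.

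*Proof.* While some point lies in $t$ unmarked ribbons of different colours, mark these $t$ ribbons, and call them a cluster with that point as its apex. Centre their pivots on the slots containing the abscissa of the apex. Ribbons that remain unmarked get arbitrary pivots.

If $z$ lies in trimmed ribbons of $2t$ colours, it lies in $t$ marked trimmed ribbons of different colours. Each contains $z$ and its own apex, whose abscissas are at least $\lambda/K$ apart. So they come from at least $t/\mu$ clusters. All ribbons of these clusters meet a ribbon through $z$, at their apex. ∎

### 4.3. Proof of the upper bound

Let $\rho^3\le N\le n$. We prove
$$\beta(N)\lesssim B+\rho^{O(1)},\qquad\text{where } B=\sup\{\beta(Nu^3)/u:\ \rho^{-1}\le u\le\rho^{-1/3}\}.\tag{4}$$
Nearby lines will travel together in bundles, each with one random delay. The difficulty is that the crossings inside a bundle may be very unevenly spread. Steps 3 and 4 deal with this.

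**Step 1: bundles.** Take at most $N$ lines over an interval $I$ of length at least $1/\Lambda$, and put $m=N/\rho^2$. Represent each line by its two heights at the ends of $I$. Scan the dyadic squares of this plane from small to large. Whenever a square contains at least $m$ unused lines, make them a *bundle*.

Bundles have fewer than $4m$ lines, and their squares have $O(\log\Lambda)$ sizes. The $O(m)$ leftover lines need $O(B)$ labels. Treat each size $\sigma$ separately. Its squares are disjoint, and there are at most $\rho^2$ of them.

Give each bundle its own colour and a ribbon over $I$ of half-width $\sigma$, whose axis is the centre of its square. Two points with abscissas at least $|I|/K$ apart confine this centre to a square of side $O(K\sigma)$. So Lemma 5 applies with $\mu=O(K^2)$. Taking $t^2>\mu\rho^2$, we obtain pivots such that every point lies in $\lesssim\rho$ trimmed ribbons.

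The *sparse family* of a slot $J_0$ consists of the bundles whose pivot does not contain $J_0$, taken over $J_0$. Label in three stages: the sparse families from left to right, then the pivots, then the sparse families again. A line uses the first stage to the left of its pivot, and the third to the right.

The pivots form three sets of disjoint intervals. So the second stage costs at most three times the worst case for an interval of length $3|I|/K$. After $O(j^2)$ such reductions the intervals are shorter than $1/\Lambda$, and two labels suffice. It is therefore enough to prove the bound in (4) for one sparse family over its slot $J_0$. We now ignore all other lines.

**Step 2: a common clock for each bundle.** At any abscissa, $\lesssim N/\rho$ lines lie between two given lines of one bundle, because their ribbons all contain the midpoint. Choose a reference line in the bundle, and let $Nw(J)$ be its number of crossings over $J\subset J_0$. A line that crosses only one of two given lines over $J$ lies between them at an end of $J$. Hence
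$$\text{every line of the bundle has }\lesssim N\big(w(J)+1/\rho\big)\text{ crossings over }J.\tag{5}$$

Let $J^*$ be $J$ enlarged $100$ times about its centre. Call $J$ *tiny* if $|J|<1/\Lambda$. Call it *$u$-light* if it is tiny, or if $J^*\subset J_0$ and $w(J^*)\le u$. Subintervals inherit this property.

If $w(J)\le u$ and $u\ge K/\rho$, then $J$ splits into $O(K\log\Lambda)$ intervals that are $(u/K)$-light, each inside one slot of $J$. To see this, cut $J$ into $O(K)$ parts of weight at most $u/K$. Cut each part into intervals that shrink geometrically towards its ends. Then cut at the slot boundaries.

**Step 3: tasks.** A *task* $(S,J,u)$ consists of a subset $S$ of a bundle, a value $u\in\{1,K^{-1},\dots,\rho^{-1}\}$ and a $u$-light interval $J$. The *partners* of a line of $S$ are the lines of $S$ that cross it over $J$. We require that each line has at most $Nu^3$ partners. Each bundle $A$ starts with $O(K\log\Lambda)$ tasks $(A,J,1)$ that partition $J_0$, executed from left to right.

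A task is *terminal* if $u=1/\rho$, if $J$ is tiny, or if $|S|\le N/\rho^3$. By Lemma 3, it is executed as one run with $O(B/\rho)$ labels. Its region is the ribbon of its bundle over $J$.

In any other task, call a line *narrow* if some pivot of $J$ contains all but at most $N(u/K)^3$ of its crossings with partners. Give it that pivot. The other lines are *broad*, and receive pivots in Step 4. The task has three kinds of parts:

- for each pivot $P$, a child task $(S_P,P,u)$, formed by the lines with that pivot;
- for each interval $J'$ in the splitting of Step 2, a child task $(S',J',u/K)$, formed by the narrow lines whose pivot does not contain $J'$;
- a *broad run*, which labels the broad lines outside their pivots.

A broad line exists only if $N(u/K)^3<4m$, which implies $u\le\rho^{-1/3}$. By Lemma 3, the broad run thus needs $O(uB)$ labels.

The task is executed in three phases. First comes the broad run, followed by the children of the second kind from left to right. Then come all pivot children in parallel. Then the first phase is repeated. Each line uses the first phase to the left of its pivot, and the third to the right.

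Each child divides $u$ by $K$ or $|J|$ by at least $K/3$, so there are $O(j^2)$ generations. This has three consequences.

- By induction, a task with $e$ generations below it lasts $O(\log\Lambda)^{e+1}uB$. So a bundle lasts $\lesssim B$.
- At most four children of a task lie over a given abscissa. So a bundle has $\lesssim1$ tasks and runs over each abscissa.
- A line belongs to $\lesssim\rho$ tasks, and a non-terminal task has more than $N/\rho^3$ lines. So there are $\lesssim\rho^4$ tasks in all.

**Step 4: broad runs rarely overlap.** In a non-terminal task, put $g=N(u/K)^3/2$. For a broad line, let $\ell$ be the least power of two such that at least $g$ partners have slope within $\ell$ of its own. Call these partners *close*. Fewer than $g$ partners have slope within $\ell/2$. By broadness, the line therefore has two partners with slope difference above $\ell/2$, which cross it at abscissas at least $|J|/K$ apart.

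For each $\ell$, choose a maximal set of broad lines with this $\ell$ and with disjoint sets of close partners. Make each the axis of a ribbon over $J$ of half-width $2\ell|J|$, coloured by its bundle. There are $\lesssim\rho^3$ such ribbons per task. Every broad line shares a close partner with one of these axes, and so lies in its ribbon. It takes the pivot of that ribbon. The region of the broad run is the union of the trimmed ribbons.

We choose the pivots one generation at a time, for all bundles together. We treat separately each of the $\lesssim1$ types $(u,\ell,\lambda)$, where $\lambda$ is the power of two with $\lambda\le|J|<2\lambda$. Fix a type and a point $z$ with abscissa $x$.

*(i) The ribbons through $z$ with slopes in an interval of length $O(K\ell)$ have $O(K^2)$ colours.*

Represent lines by slope and height at $x$. These axes lie in a rectangle with sides $O(K\ell)$ and $O(\ell\lambda)$. From each axis, move towards each of the two partners found above, until the slope has changed by $\ell/2$. This gives a triangle of area at least $\ell^2\lambda/(8K)$, inside a rectangle of comparable size. By convexity, the triangle lies in the image of the bundle's square. Triangles of different colours are thus disjoint, which proves (i).

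Two points with abscissas at least $\lambda/K$ apart determine the slope of a ribbon up to $O(K\ell)$. So Lemma 5 applies with $\mu=O(K^2)$.

*(ii) If the slopes of the ribbons through $z$ span a length $\theta\ge\ell$, then $\lesssim u^{-2}$ ribbons meet a ribbon through $z$.*

Let $e_-$ and $e_+$ be the axes with the extreme slopes. Suppose a ribbon meets a ribbon through $z$ at abscissa $x'$, and let $p$ be a close partner of its axis. Then $|x'-x|\le2\lambda$, and
$$|p(x')-e_\pm(x')|\le18\ell\lambda+2\theta\lambda\le20\theta\lambda.$$
The slope of $p$ differs by at least $\theta/2$ from that of $e_-$ or $e_+$. So $p$ crosses that axis within $42\lambda$ of $x$, inside the axis's interval $J^*$. By (5), there are $\lesssim Nu$ such lines $p$.

Each ribbon supplies at least $g$ of them. A line is supplied at most once per task, and its bundle has $\lesssim1$ tasks of this type within $4\lambda$ of $x$. The number of ribbons is therefore $\lesssim Nu/g\lesssim u^{-2}$, which proves (ii).

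Apply Lemma 5 with a sufficiently large $t\lesssim1/u$. Use (ii) if $\theta\ge\ell$, and (i) otherwise. It follows that, for each $u$, every point lies in the regions of the broad runs of $\lesssim1/u$ bundles.

**Step 5: random delays.** Consider the runs whose regions contain a given point. There are $\lesssim\rho$ terminal runs, each of duration $O(B/\rho)$. For each $u$ there are $\lesssim1/u$ broad runs, each of duration $O(uB)$. Their total duration is $\lesssim B$.

Shift the windows of each bundle by an independent uniform delay in $\{1,\dots,\lceil B\rceil\}$. The number of bundles active at a given point and time is a sum of independent indicators with mean $\lesssim1$. There are $M=\rho^{O(1)}$ ribbons, so only $\Lambda^{O(1)}$ pairs of a cell and a time matter. By Chernoff's bound, some choice of delays leaves $\lesssim1$ bundles active at each, and hence $\lesssim1$ runs. Lemma 4 now gives (4).

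Finally, put $F(N)=\beta(N)/N^{1/3}$. For $1\le N<\rho^3$ we have $F(N)\le\rho^2$. For larger $N$, (4) gives
$$F(N)\lesssim\sup_{1\le N'\le N/\rho}F(N')+\rho^{O(1)}.$$
Since $n\le\rho^j$, at most $j$ iterations are needed. Hence $F(n)\le K^{O(j)}\rho^{O(1)}=\Lambda^{O(1/j)}$. Taking $j$ large completes the proof of Theorem 3. ∎

## 5. How often priorities must be revised under random stops

Suppose now that each checkpoint independently carries a stop of duration $h>0$ with probability $p$. The stop is revealed when the robot arrives. A *policy* holds a priority graph $G$ at all times and keeps the configuration in $\chi_G$. It may replace $G$ whenever it likes, using the past and its own randomness. Let $R$ be the number of these revisions, and $T$ the makespan.

**Theorem 4 (Revisions).**

1. On the instance of Theorem 2, with $p=2\ln n/n$, every policy satisfies
$$\mathbb E[T]/h+\mathbb E[R]=\Omega(\sqrt n/\log^3n).$$
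2. In the same setting, some policy achieves $R=O(\sqrt n\log^2n)$ and $T=O(D\log^2n+h)$ with probability $1-o(1)$.
3. On the planar instance of Theorem 3, with $p=4\ln q/q$ and $q=n^{1/3}$, every policy satisfies
$$\mathbb E[T]/h+\mathbb E[R]=\Omega(n^{1/4}/\log n).$$
There, first come, first served achieves $T=O((D+h\log n)\log n)$ with probability $1-o(1)$.

*Proof of the lower bounds.* Both instances have the following property for every $G$. Any set of more than $b$ checkpoints, consecutive on each path, has an element with at least $M$ predecessors in that set. In part 1, Lemma 1 gives this with $M=n$ and $b=O(n\log^3n)$. In part 3, Lemma 2 and (2) give it with $M=q$ and $b=O(nq^{1/4}\log n)$. In both cases $pM\ge\ln|V|$.

Cut time into phases, each ending after time $h$ or at the next revision, whichever comes first. There are at most $T/h+R+1$ phases. Let $U$ be the set of unreached checkpoints when a phase starts. Their stops are independent of the past.

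At most $b$ elements of $U$ have fewer than $M$ predecessors in $U$. By Property 4, any other element can be reached during the phase only if none of its predecessors in $U$ carries a stop. This has probability at most $(1-p)^M\le1/|V|$. Conditionally on the past, a phase thus reaches at most $b+1$ checkpoints in expectation. The expected number of phases is at least $|V|/(b+1)$. ∎

*Proof of the upper bounds.* In part 3, every robot has $O(\log n)$ stops with probability $1-o(1)$, and Property 2 applies.

In part 2, no robot has three stops, except with probability at most $n(qp)^3=o(1)$. Since $C\le2$, the plan of Theorem 1 has $O(\sqrt n\log^2n)$ rounds and undisturbed duration $O(D\log^2n)$. Run it repeatedly, pausing for time $h$ between passes. A stopped robot remains at its checkpoint, where it obstructs nobody, and rejoins at the same round of the next pass. Three passes suffice.

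Before each round, adopt the graph of the motion that would result if no further stop occurred. The round takes place in a collision-free box. All monotone paths across this box give the same graph, so the box lies in $\chi_G$. One revision per round is therefore enough. ∎

## 6. Conclusions and perspectives

Keeping priorities fixed ensures safety, but the delays of different robots accumulate along chains. For equal round robots without inertia, the best homotopy class loses a factor of about $\sqrt n$ in the worst case with convex collision sets. It loses about $n^{1/3}$ on separated straight planar paths of polynomial length. Acyclic priorities can be almost as slow as moving one robot at a time.

Three questions remain. The first concerns inertia, which [1] includes and we do not. Property 4 depends only on positions, but the other estimates would have to account for braking distances. The second concerns planar instances with convex collision sets that are curved or not separated. Our results place their worst-case exponent between $1/3$ and $1/2$. The third is whether the most robust priority graph of a given instance can be approximated efficiently.

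## References

[1] J. Gregoire, S. Bonnabel, A. de La Fortelle, Robust multirobot coordination using priority encoded homotopic constraints, arXiv:1306.0785.

[2] P. O'Donnell, T. Lozano-Pérez, Deadlock-free and collision-free coordination of two robot manipulators, ICRA, 1989.

[3] R. Ghrist, S. LaValle, Nonpositive curvature and Pareto optimal coordination of robots, SIAM J. Control Optim. 45 (2006).

[4] M. Čáp, J. Gregoire, E. Frazzoli, Provably safe and deadlock-free execution of multi-robot plans under delaying disturbances, arXiv:1603.08582.

[5] W. Hönig et al., Multi-agent path finding with kinematic constraints, ICAPS, 2016.

[6] A. Berndt et al., A feedback scheme to reorder a multi-agent execution schedule by persistently optimizing a switchable action dependency graph, arXiv:2010.05254.

[7] Y. Su, R. Veerapaneni, J. Li, Bidirectional temporal plan graph: enabling switchable passing orders for more efficient multi-agent path finding plan execution, arXiv:2401.00315.

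[8] Y. Feng, A. Paul, Z. Chen, J. Li, A real-time rescheduling algorithm for multi-robot plan execution, arXiv:2403.18145.

[9] Y. Wu et al., From space-time to space-order: directly planning a temporal planning graph by redefining CBS, arXiv:2404.15137.

[10] D. Zahrádka et al., Should I replan? Learning to spot the right time in robust MAPF execution, arXiv:2604.25567.

[11] F. T. Leighton, B. Maggs, S. Rao, Packet routing and job-shop scheduling in O(congestion + dilation) steps, Combinatorica 14 (1994).

[12] T. Rothvoss, A simpler proof for O(congestion + dilation) packet routing, arXiv:1206.3718.

[13] M. Bucić, M. Kwan, A. Pokrovskiy, B. Sudakov, T. Tran, A. Z. Wagner, Nearly-linear monotone paths in edge-ordered graphs, arXiv:1809.01468.

[14] J. Bourgain, L. Guth, Bounds on oscillatory integral operators based on multilinear estimates, Geom. Funct. Anal. 21 (2011).

[15] G. Elekes, Sums versus products in number theory, algebra and Erdős geometry, in: Paul Erdős and his Mathematics II, 2002.

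[16] E. Szemerédi, W. T. Trotter, Extremal problems in discrete geometry, Combinatorica 3 (1983).
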